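# Label Matching between Network-Generated Domains Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In deep domain adaptation, a source classifier can be reused on a target domain by composing it with a transformation from target to source examples. The transfer is lossless when the transformation matches both data and labels, and the difficulty of matching labels is usually attributed to the absence of target labels. We show that a second obstacle remains when all labels are known, and we determine its worst-case complexity.

Let both labeled domains be given by generative networks. With polynomially many classes, it is PSPACE-complete to decide whether a lossless transformation exists or every transformation changes some bounded risk by an inverse polynomial amount. With multi-output labels, the same holds with a gap that is close to one. In statistical terms, Blackwell comparison of efficiently samplable experiments is PSPACE-hard. With only three classes, a latent objective that adds squared reconstruction error to a total variation penalty on label mismatch is PSPACE-hard to approximate within any constant factor below $4/3$. For both objectives, networks of polynomial size always come within a prescribed error of the optimum if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

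## 1. Introduction

Domain adaptation aims to carry what has been learned on a source domain over to a target domain. Aligning the two data distributions is not enough for this, since an alignment may send a target class to the wrong source class.

Le et al. (2021) made this failure explicit by coupling the domains through a transformation $T$, so that each source hypothesis $h^s$ induces a target hypothesis $h^s\circ T$. They bounded the change in risk by a data shift and a label shift, and observed that a suitable $T$ gives perfect transfer. They then asked which transport of the target to the source has the smallest label shift. Their method, LAMDA, searches for it among deep networks, through a formulation with latent alignment and reconstruction.

This program needs more than the existence of a good $T$. A network of moderate size must be able to represent it, and we would like to recognize when it exists. We study both requirements under favorable conditions, where we are given small generators for both *labeled* domains. If labels are ignored, the problem is then trivial, because $T$ can run the source generator. Once labels must be matched, we obtain three worst-case results.

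- **Recognizing perfect transfer is PSPACE-complete** (Theorem 2). The gap is inverse polynomial for polynomially many classes and close to one for multi-output labels. This holds even if both densities and both class posteriors are computed by small networks.
- **Three classes suffice once reconstruction is charged** (Theorem 5). With squared reconstruction error and a total variation penalty, the label matching objective is PSPACE-hard to approximate within any constant factor below $4/3$. The source classes can be linearly separable, and the target input can reveal the label 99% of the time.
- **Polynomial-size networks are always near-optimal for these objectives exactly when $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$** (Corollary 6).

PSPACE-hardness usually comes from many rounds of interaction, whereas a transformation acts once on one example. In our reduction, examples are claims at the nodes of an interactive proof. A transformation can keep a claim in place or move it to its parent. The source label forces each parent to draw equally on its two branches, which plays the role of the verifier's coin. Conservation of probability mass then links all the rounds.

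**Related work.** Known obstacles to adaptation include sample complexity (Ben-David & Urner, 2012) and unequal label marginals (Zhao et al., 2019). Neither is present in our instances. Perfect transfer is the comparison of experiments of Blackwell (1953), and its approximate form is the deficiency of Le Cam (1964). Van Rooyen & Williamson (2014) applied deficiency to feature learning. Akdemir (2025) applied it to transfer learning, and noted that the resulting guarantees presuppose that the model class contains the optimal kernel. Corollary 6 characterizes when polynomial-size classes always come close.

Distinguishing small from large total variation between two samplers is complete for statistical zero knowledge (Sahai & Vadhan, 2003). Beigi et al. (2025) give efficient transports from product measures. Wasserstein barycenters are NP-hard for a growing number of explicitly listed measures (Altschuler & Boix-Adserà, 2022). Under cryptographic assumptions, encoders can be much larger than decoders (Pareek & Risteski, 2022). Our lower bounds on network size use an assumption that is also necessary.

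The closest completeness results known to us concern refereed games (Feige & Kilian, 1997), no-signaling provers (Ito et al., 2009; Ito, 2010), and couplings that respect a time order (arXiv:2612.12708). The last of these also combines a public-coin protocol with additive shares. Our transformations face no timing or signaling constraint.

We borrow the arithmetization of Shamir (1992) and Shen (1992), and combine it with self-correction as Trevisan & Vadhan (2007) do. Letting unused states stay in place follows the reduction from reachability to matching (Chandra et al., 1984). We also use the three-party sharing of Giacomelli et al. (2016), which builds on Ishai et al. (2007), and we run multiplicative weights in polynomial space as in Jain et al. (2009).

## 2. Main Theoretical Results

### 2.1. Theoretical setting

A *network* is a Boolean circuit that may also read an independent seed, uniform on a given range of integers. Its size is its description length. On bit inputs, circuits and ReLU networks with rational weights simulate each other with polynomial overhead, so either model can be used.

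The source and target domains are the laws of $(X^s,Y^s)$ and $(X^t,Y^t)$. Each is specified by a *generator*, which is a network that samples it. The data spaces $\mathcal X^s,\mathcal X^t$ consist of bit strings, read as rational vectors when geometry matters. Labels lie in $\mathcal Y=[C]$, or in $[C]^J$ for a task with $J$ outputs. We write $S$ for the length of the instance, with $C$ and $J$ in unary. The domains are *explicit* if the instance also contains circuits for the densities $p^s(\mathbf x),p^t(\mathbf x)$ and the posteriors $p^s(y\mid\mathbf x),p^t(y\mid\mathbf x)$.

Transformations may be randomized, and infima range over all Markov kernels. For $T:\mathcal X^t\to\mathcal X^s$, define

$$\Delta(T):=\mathrm{TV}\big((T(X^t),Y^t),\,(X^s,Y^s)\big),\qquad \Delta^*:=\inf_T\Delta(T),$$

where $\mathrm{TV}\in[0,1]$ is the total variation distance between the two laws.

### 2.2. Gap between target and source domains

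Let $R^s$ and $R^t$ denote the expected losses on the two domains. The following standard fact shows that $\Delta$ is the quantity controlled by the data and label shifts of Le et al. (2021).

**Proposition 1.** *With the supremum taken over all hypotheses and all losses with values in $[0,1]$,*

$$\sup_{h^s,\ell}\big|R^t(h^s\circ T)-R^s(h^s)\big|=\Delta(T)\le \mathrm{TV}\big(T(X^t),X^s\big)+\tfrac12\mathbb E\big\|p^t(\cdot\mid X^t)-p^s(\cdot\mid T(X^t))\big\|_1 .$$

Thus $\Delta^*=0$ means that perfect transfer is possible.

**Theorem 2.** *The following promise problems are PSPACE-complete, even for explicit domains with uniform label marginals.*

*i) For any fixed $\delta>0$ and labels in $[C]$, distinguish $\Delta^*=0$ from $\Delta^*\ge C^{-\delta}$.*

*ii) For labels in $[C]^J$, distinguish $\Delta^*=0$ from $\Delta^*\ge1-2^{-\sqrt J}$.*

The next result concerns representation, so it applies however the network is trained.

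**Theorem 3.** *Assume $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. There are two sequences of explicit pairs of domains, constructible in time $\mathrm{poly}(n)$ and with $\Delta^*=0$, that have the following properties.*

*i) The first has labels in $[C_n]$. For all polynomial-size networks $T_n$, there are polynomial-size classifiers $h_n^s$ such that, under the expected 0-1 loss $\ell(y,\boldsymbol\pi)=1-\pi_y$,*

$$R^t(h_n^s\circ T_n)\ge R^s(h_n^s)+1/C_n\quad\text{for infinitely many }n.$$

*ii) The second has multi-output labels, and all polynomial-size networks $T_n$ satisfy $\limsup_n\Delta(T_n)=1$.*

*Remark 4.* Theorem 2 can be placed in context as follows.

- With uniform label marginals, $\Delta^*$ is Le Cam's deficiency with the maximum over labels replaced by the average. It vanishes exactly when the target Blackwell-dominates the source. Equivalently, the laws of the two posterior vectors are in convex order (Blackwell, 1953). Hence testing the convex order between two samplers in $\mathbb R^C$ is also PSPACE-hard.
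- The growth of $C$ matters in part i). For explicit domains, replacing each example by its posterior, rounded to $\ell_1$-accuracy $\varepsilon$, changes $\Delta^*$ by $O(\varepsilon)$. What remains is a linear program of size $(C/\varepsilon)^{O(C)}$ whose coefficients can be estimated by sampling.

### 2.3. Label shift on the latent space

Le et al. (2021) factor $T=T^2\circ T^1$ through a latent space and introduce a source encoder $G^1$. Their objective combines reconstruction with a divergence between the latent laws. To charge for label mismatch, we include the labels in that divergence:

$$\mathcal L(G^1,T^1,T^2):=\mathbb E\,c\big(X^s,T^2(G^1(X^s))\big)+\alpha\,\mathrm{TV}\big((G^1(X^s),Y^s),(T^1(X^t),Y^t)\big).$$

Let $\mathcal L^*$ be the infimum, with no restriction on the latent space.

For $c_{0/1}(\mathbf x,\mathbf x')=\mathbf 1_{\mathbf x\ne\mathbf x'}$ and $\alpha=1$, we have $\mathcal L^*=\Delta^*$. Indeed, data processing and the triangle inequality give $\Delta(T^2\circ T^1)\le\mathcal L$, with equality when $G^1=T^2=\mathrm{id}$.

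For the squared Euclidean cost, hardness appears with a fixed and very simple target. In the *erasure domain* with rate $\rho$, the label is uniform on three classes. The input reveals the label with probability $1-\rho$ and is a blank symbol otherwise.

**Theorem 5.** *Fix rationals $\rho\in(0,1]$, $\alpha\ge4/3$ and $0<\varepsilon<\rho/9$. Let $c(\mathbf x,\mathbf x')=\|\mathbf x-\mathbf x'\|_2^2$, and let the target be the erasure domain with rate $\rho$. Consider sources with three equiprobable, linearly separable classes on a unit sphere, whose dimension is part of the input.*

*i) It is PSPACE-complete to distinguish $\mathcal L^*\le\rho/3$ from $\mathcal L^*\ge4\rho/9-\varepsilon$.*

*ii) Assume $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. There are such sources, constructible in time $\mathrm{poly}(n)$ and with $\mathcal L^*\le\rho/3$, on which all polynomial-size networks have $\mathcal L(G^1_n,T^1_n,T^2_n)>4\rho/9-\varepsilon$ for infinitely many $n$.*

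Together with the algorithm of Section 3, this gives an exact characterization.

**Corollary 6.** *The following statements are equivalent.*

*a) $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*b) For every pair of domains and every $\varepsilon\in(0,1)$, some network $T$ of size $\mathrm{poly}(S/\varepsilon)$ has $\Delta(T)\le\Delta^*+\varepsilon$.*

*c) For every explicit multi-output pair with $\Delta^*=0$, some network $T$ of size $\mathrm{poly}(S)$ has $\Delta(T)\le0.99$.*

*d) In the setting of Theorem 5, whenever $\mathcal L^*\le\rho/3$, some networks of size $\mathrm{poly}(S)$ have $\mathcal L\le4\rho/9-\varepsilon$.*

*Remark 7.* The four target inputs in Theorem 5 can be placed off the unit sphere, where a network can tell them from source inputs. The theorem therefore also holds with a shared encoder $G^1=T^1$. For $\rho=1$, its proof shows that the squared 2-Wasserstein barycenter cost of three samplers is PSPACE-hard to approximate within any constant factor below $4/3$.

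All proofs are in the supplementary material.

## 3. Label Matching in Polynomial Space

The upper bounds come from an idealized adversarial method whose discriminator $F:\mathcal Z\times\mathcal Y\to\{0,1\}$ sees labels. We take $T^2=\mathrm{id}$ and a finite latent space $\mathcal Z$. We regard the two encoders as one kernel $K(\mathbf z\mid\mathbf x)$ on the disjoint union of the data spaces. Define

$$\mathrm{cost}_F(\mathbf x,\mathbf z):=\begin{cases}c(\mathbf x,\mathbf z)+\alpha\sum_yp^s(y\mid\mathbf x)F(\mathbf z,y),&\mathbf x\in\mathcal X^s,\\ \alpha-\alpha\sum_yp^t(y\mid\mathbf x)F(\mathbf z,y),&\mathbf x\in\mathcal X^t.\end{cases}$$

**Algorithm 1** Adversarial label matching by multiplicative weights.

**Input:** Two generators and an accuracy $\varepsilon$.
**Output:** The kernel $\bar K=\frac1R\sum_{i\le R}K_i$.

1. Set $H=4+\alpha$, $\eta=\varepsilon/H^2$ and $R=\lceil2H^2\lceil\log_2|\mathcal Z|\rceil/\varepsilon^2\rceil$.
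2. For $i=1,\dots,R$:
   - Let $K_i(\mathbf z\mid\mathbf x)\propto\exp\big(-\eta\sum_{j<i}\mathrm{cost}_{F_j}(\mathbf x,\mathbf z)\big)$.
   - Under $K_i$, compute the source mass minus the target mass of $(\mathbf z,y)$ to within $\varepsilon/(|\mathcal Z||\mathcal Y|)$. Set $F_i(\mathbf z,y)=1$ exactly when the result is positive.

The tables are exponentially large, so their entries are recomputed whenever they are needed.

**Theorem 8.** *Fix a rational $\alpha>0$. Let $c$ be $c_{0/1}$, or the squared Euclidean cost with source data in the unit ball. In space $\mathrm{poly}(S/\varepsilon)$, one can approximate $\mathcal L^*$ within $\varepsilon$ and evaluate, from an input and a seed, maps with $\mathcal L\le\mathcal L^*+\varepsilon$. Multi-output labels are allowed.*

## 4. Conclusion

For domains given by generative networks, label matching captures all of polynomial space, even when no label is missing. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, the existence of a perfect transformation between two simple domains does not imply that a small network can approximate one. Guarantees for efficient adaptation therefore need assumptions on the relation between the domains.

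Our results are worst-case and do not predict the behavior of LAMDA on natural data. We leave open whether Theorem 2 i) holds with a constant gap. We also do not determine the complexity of minimizing the upper bound in Proposition 1, which need not vanish when $\Delta$ does.

## References

Akdemir, D. Le Cam distortion: A decision-theoretic framework for robust transfer learning. arXiv:2512.23617, 2025.

Altschuler, J. M. and Boix-Adserà, E. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.

Beigi, S., Etesami, O., Mahmoody, M., and Najafi, A. New algorithmic directions in optimal transport and applications for product spaces. In *ISAAC*, 2025.

Ben-David, S. and Urner, R. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*, 2012.

Blackwell, D. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

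Chandra, A. K., Stockmeyer, L., and Vishkin, U. Constant depth reducibility. *SIAM J. Comput.*, 1984.

Feige, U. and Kilian, J. Making games short. In *STOC*, 1997.

Giacomelli, I., Madsen, J., and Orlandi, C. ZKBoo: Faster zero-knowledge for Boolean circuits. In *USENIX Security*, 2016.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. Zero-knowledge from secure multiparty computation. In *STOC*, 2007.

Ito, T. Polynomial-space approximation of no-signaling provers. In *ICALP*, 2010.

Ito, T., Kobayashi, H., and Matsumoto, K. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. In *CCC*, 2009.

Jain, R., Upadhyay, S., and Watrous, J. Two-message quantum interactive proofs are in PSPACE. In *FOCS*, 2009.

Le, T., Nguyen, T., Ho, N., Bui, H., and Phung, D. LAMDA: Label matching deep domain adaptation. In *ICML*, 2021.

Le Cam, L. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.

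Pareek, D. and Risteski, A. The effects of invertibility on the representational complexity of encoders in variational autoencoders. In *ICLR*, 2022.

Sahai, A. and Vadhan, S. A complete problem for statistical zero knowledge. *J. ACM*, 2003.

Shamir, A. IP = PSPACE. *J. ACM*, 1992.

Shen, A. IP = PSPACE: Simplified proof. *J. ACM*, 1992.

Stockmeyer, L. and Meyer, A. Word problems requiring exponential time. In *STOC*, 1973.

Sudan, M. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity*, 1997.

Sudan, M., Trevisan, L., and Vadhan, S. Pseudorandom generators without the XOR lemma. *J. Comput. Syst. Sci.*, 2001.

*The complexity of causal distance between randomized computations.* arXiv:2612.12708, 2026.

Trevisan, L. and Vadhan, S. Pseudorandomness and average-case complexity via uniform reductions. *Comput. Complexity*, 2007.

van Rooyen, B. and Williamson, R. C. Le Cam meets LeCun: Deficiency and generic feature learning. arXiv preprint, 2014.

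Zhao, H., Tachet des Combes, R., Zhang, K., and Gordon, G. On learning invariant representations for domain adaptation. In *ICML*, 2019.

# Supplementary Material

## 1 Related Background

### 1.1 Cited results

Besides Hoeffding's inequality, we use four published results.

**(R1)** (Stockmeyer & Meyer, 1973.) Truth of quantified Boolean formulas is PSPACE-complete. For a fixed PSPACE-complete language, one can construct in time $\mathrm{poly}(n)$ a prenex formula $\Psi_n$ with $n$ free variables that defines the language on $\{0,1\}^n$.

**(R2)** (Sudan et al., 2001, polynomial reconstruction in circuit form.) There is a constant $c_0$ with the following property. Suppose a circuit of size $s$ agrees with a polynomial $\mathbb F_q^n\to\mathbb F_q$ of total degree at most $n$ on at least a $c_0\sqrt{n/q}$ fraction of inputs. Then a circuit of size $\mathrm{poly}(s,n,q)$ computes the polynomial everywhere.

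**(R3)** (Sudan, 1997.) Given a function $\mathbb F_Q\to\mathbb F_Q$, one can list in time $\mathrm{poly}(Q)$ all polynomials of degree at most $d$ that agree with it on at least $4\sqrt{dQ}$ points.

**(R4)** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2.) For costs in $[0,H]$, exponential weights with rate $\eta$ on a finite set $\mathcal Z$ has regret at most $\ln|\mathcal Z|/\eta+\eta RH^2/8$ after $R$ rounds.

We also use a standard consequence of Hoeffding's inequality. The acceptance probability of a randomized circuit can be approximated on all inputs, to inverse polynomial accuracy, by a deterministic circuit of polynomially larger size. It suffices to average enough runs and fix the seeds by a union bound.

### 1.2 Arithmetization

Let $\Psi$ be a prenex formula with $n\ge0$ free variables. We may assume that each variable occurs at most three times in its quantifier-free part. To arrange this, replace the occurrences of each $v$ by fresh variables $v_1,\dots,v_k$, quantified existentially and innermost, and add the implications $v\to v_1\to\dots\to v_k\to v$.

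Following Shen (1992), arithmetize the quantifier-free part by $\neg a\mapsto1-a$ and $a\wedge b\mapsto ab$. Viewing a polynomial as a function $m$ of one variable $v$, consider the operations

$$\forall:\ m(0)m(1),\qquad\exists:\ 1-(1-m(0))(1-m(1)),\qquad\text{linearize}:\ (1-v)m(0)+vm(1).$$

Apply the quantifiers from the inside out, linearizing every variable before each quantifier and at the end. This gives polynomials $g_D,\dots,g_0$, with $D$ polynomial in $|\Psi|$, where $g_{i-1}$ comes from $g_i$ by one operation on one variable. All of them have individual degree at most three. The polynomial $g:=g_0$ is multilinear and equals $\Psi$ on $\{0,1\}^n$.

Let $q=2^b$ be the least power of two with $q\ge\max(12D,n^2)$, and put $\mathbb F=\mathbb F_q$. Given $\xi\in\mathbb F^n$, start from the assignment $(\xi,0)$. In round $i$, overwrite the variable of the $i$-th operation by a value $r_i\in\mathbb F$.

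The *true message* $m_i^*$ is $g_i$ as a polynomial in that variable, with the others at their current values. It has degree at most three and depends on $\xi,r_1,\dots,r_{i-1}$. Write $\Gamma_i(m)$ for the $i$-th operation applied to $m$, evaluated at the assignment held before round $i$. Then

$$\Gamma_1(m_1^*)=g(\xi),\qquad\Gamma_{i+1}(m^*_{i+1})=m_i^*(r_i).\tag{1}$$

The maps $\Gamma_i$ and the last message $m_D^*$ are computable in polynomial time.

We use two settings, each with a set $A\subseteq\mathbb F$ of allowed claims.

- In the *decision setting*, $n=0$ and $A=\{1\}$.
- In the *evaluation setting*, $\Psi=\Psi_n$ and $A=\mathbb F$.

An instance is *positive* if $g(\xi)\in A$ for all $\xi$. Evaluation instances are always positive, and a decision instance is positive exactly when $\Psi$ is true.

**Lemma 9.** *In the evaluation setting, suppose that for a constant $\kappa\in(0,1]$ and all large $n$, one of the following holds, with $\xi$ uniform.*

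*a) A randomized polynomial-size circuit outputs $g(\xi)$ with probability at least $\kappa$.*

*b) A polynomial-size circuit approximates within $\kappa/(2q)$ a function $w:\mathbb F^n\times\mathbb F\to[0,\infty)$ such that $\mathbb E_\xi\sum_aw(\xi,a)\le2$, and $w(\xi,g(\xi))\ge\kappa$ for at least half of all $\xi$.*

*Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* In case a), fix the best seed and apply (R2), using $q\ge n^2$.

In case b), Markov's inequality shows that at least a quarter of all $\xi$ satisfy both $w(\xi,g(\xi))\ge\kappa$ and $\sum_aw(\xi,a)\le8$. Output $a$ with probability proportional to the positive part of the estimate of $w(\xi,a)$. This succeeds with probability at least $\frac14\cdot\frac{\kappa/2}{9}$, so case a) applies. □

## 2 Theoretical Results

### 2.1 States and potentials

A string of $bD$ bits spells $r_1,\dots,r_D$. A nonempty prefix $s$ belongs to round $i=\lceil|s|/b\rceil$. There are three kinds of *states*.

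- A *root* is a point $\xi\in\mathbb F^n$. It has depth $0$.
- An *inner state* is a triple $(\xi,s,m)$, with depth $1\le|s|<bD$ and $m$ any polynomial of degree at most three.
- A *leaf* is a triple $(\xi,s,m_D^*)$ with depth $|s|=bD$.

A state in round $i$ is *true* if $m=m_i^*$, and roots count as true. A state of depth one has *claim* $\Gamma_1(m)$, which is *correct* if it equals $g(\xi)$.

For a bit $\beta$, the *$\beta$-children* of the root $\xi$ are the states $(\xi,\beta,m')$ with claim in $A$. The $\beta$-children of an inner state $(\xi,s,m)$ in round $i$ are the states $(\xi,s\beta,m')$ such that

$$m'=m\ \text{ if }|s|<bi,\qquad\Gamma_{i+1}(m')=m(r_i)\ \text{ if }|s|=bi.$$

Parents and children can be listed in polynomial time. By (1), in a positive instance every true non-leaf has exactly one true $\beta$-child for each $\beta$, and every true non-root has exactly one true parent.

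Put $M=(bD-1)q^4+1$, and give each state of depth $k$ the mass $2^{-k}q^{-n}/M$. These masses define a probability law $\nu$ on roots and inner states, and a probability law $\mu$ on inner states and leaves. Both laws have polynomial-size generators and efficiently computable densities. The roots have total mass $1/M$.

Let $\lambda=1-6/q$. For a non-root $\sigma=(\xi,s,m)$ in round $i$, define

$$U(\sigma):=\lambda^{D-i}\Pr[m(r_i)\ne m_i^*(r_i)\mid s],$$

where the bits after $s$ are uniform. For inner $\sigma$, define $\psi(\sigma,\beta)$ by the same formula, conditioning on $s\beta$ instead. Put $u=\mathbb E_\mu U$.

**Lemma 10.** *The functions $U$ and $\psi$ take values in $[0,1]$, and $U=0$ on leaves. For inner $\sigma$,*

$$U(\sigma)=\tfrac12\big(\psi(\sigma,0)+\psi(\sigma,1)\big),\qquad\psi(\sigma,\beta)\le U(\tau)\ \text{ for every }\beta\text{-child }\tau.$$

*A state of depth one with an incorrect claim has $U\ge1/2$.*

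*Proof.* The first assertions and the averaging identity follow from the definitions. Inside a round, $\psi(\sigma,\beta)=U(\tau)$.

At the end of round $i$, $\psi(\sigma,\beta)$ is zero unless $m(r_i)\neq m_i^*(r_i)$, in which case it is $\lambda^{D-i}$. In that case (1) shows that the message of $\tau$ differs from $m^*_{i+1}$. The two polynomials agree on at most three of the $q/2$ remaining values of $r_{i+1}$. Hence $U(\tau)\ge\lambda^{D-i-1}\lambda$.

In the same way, an incorrect claim at depth one gives $U\ge\lambda^D\ge1-6D/q\ge1/2$. □

### 2.2 Gap between target and source domains

*Proof of Proposition 1.* The function $\ell(y,h^s(\mathbf x))$ takes values in $[0,1]$. Every such function of $(\mathbf x,y)$ arises in this way when $h^s$ is injective, which gives the equality. For the inequality, draw $Y'\sim p^s(\cdot\mid T(X^t))$ and apply the triangle inequality through the law of $(T(X^t),Y')$. □

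**The two domains.** The *destinations* of a non-root $\tau$ are its parents, together with $\tau$ itself if it is inner. A move to a destination carries a bit. The bit is $\beta$ if $\tau$ is a $\beta$-child of the destination, and it is uniform if $\tau$ stays in place. There are at most $N:=q^4+1$ destinations.

Encode pairs $(\sigma,\beta)$ by $d$ bits. Let $P_{\sigma,\beta}$ be the polynomial with constant term zero whose other $d$ coefficients are these bits. Choose a power of two $Q\ge128NMd$ of polynomial size. The label set is the plane $\mathbb F_Q^2$, so $C=Q^2$. For $k\in\mathbb F_Q$, put

$$\mathrm{Curve}(\sigma,\beta,k):=\{(v,P_{\sigma,\beta}(v)+k):v\in\mathbb F_Q\}.$$

Distinct triples give curves with at most $d$ common points.

- **Target.** An example consists of $\tau\sim\mu$ and an independent uniform key $k_\sigma\in\mathbb F_Q$ for each destination $\sigma$. To draw its label, select at most one destination, each with probability $1/N$. If $\sigma$ is selected, draw the bit $\beta$ of that move and a uniform point of $\mathrm{Curve}(\sigma,\beta,k_\sigma)$. If none is selected, draw a uniform label.
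- **Source.** An example is $(\sigma,k)$, with $\sigma\sim\nu$ and $k$ uniform. With probability $1/N$, its label is uniform on $\mathrm{Curve}(\sigma,\beta,k)$ for a uniform bit $\beta$. Otherwise its label is uniform.

Both domains are explicit and constructible in polynomial time. Their label marginals are uniform because the keys are.

**Lemma 11.** *In a positive instance, $\Delta^*=0$.*

*Proof.* Let a true state move to its true parent, and let every other state stay. If $\sigma$ is the chosen destination, let $T$ output $(\sigma,k_\sigma)$.

A false inner state keeps its mass, with a uniform bit. A true non-leaf receives half of its mass from each of its two true children. Hence the destination has law $\nu$, and the bit of the move is uniform and independent of it.

With probability $1/N$, independently of the example, the label selects the same destination as $T$. This reproduces the first component of the source. Otherwise the label is uniform and independent of the output, since any other key is uniform and independent of $(\tau,k_\sigma)$. This reproduces the second component. □

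For a function $\varphi(\sigma,\beta)\in[0,1]$, define the test

$$F_\varphi\big((\sigma,k),y\big):=\tfrac12\sum_\beta\varphi(\sigma,\beta)\,\mathbf 1[y\in\mathrm{Curve}(\sigma,\beta,k)],$$

and let it be zero outside the source support. Write $\mathbb E\varphi$ for the mean of $\varphi$ when $\sigma\sim\nu$ and $\beta$ is uniform. Let $\varphi(\tau\to\sigma)$ be the mean of $\varphi(\sigma,\beta)$ over the bit of the move, or zero if $\sigma$ is not a destination of $\tau$.

Keeping only the curve that generated the source label gives

$$\mathbb EF_\varphi(X^s,Y^s)\ge\frac{\mathbb E\varphi}{2N}.\tag{2}$$

Now fix a target example $\mathbf x$ with state $\tau$, and an output $\mathbf z$ with state $\sigma$. A label that is uniform, or is drawn from a different curve, lies on a given curve with probability at most $d/Q$. Therefore

$$\mathbb E\big[F_\varphi(\mathbf z,Y^t)\mid X^t=\mathbf x\big]\le\frac{\varphi(\tau\to\sigma)}{2N}+\frac dQ.\tag{3}$$

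For a set $B$ of roots, write $|B|$ for its density in $\mathbb F^n$. Let $\varphi_B$ equal $\psi$ on inner states, $1/2$ on $B$, and $0$ on the other roots. Call a move an *opening* if it goes from a state of depth one to its parent. Lemma 10 gives

$$\mathbb E\varphi_B=u+\frac{|B|}{2M},\qquad\varphi_B(\tau\to\sigma)\le U(\tau)+\tfrac12\mathbf 1[\text{opening into }B\text{ with a correct claim}].\tag{4}$$

**Multi-output domains.** Take $J$ independent copies of each domain. Put $\gamma=1/(32M)$ and $\delta_J=\exp(-J\gamma^2/(2N^2))$. Choose $J\ge n$ of polynomial size with $4\delta_J\le2^{-\sqrt J}$. Applying Lemma 11 to each coordinate gives $\Delta^*=0$ in positive instances.

**Lemma 12.** *Let $T$ act jointly on the $J$ coordinates, with $\Delta(T)\le1-\varepsilon$, and let $|B|\ge1/2$. With probability at least $\varepsilon-4\delta_J$, the output contains at most $2J/M$ roots, and at least $J/(4M)$ coordinates are openings into $B$ with a correct claim.*

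*Proof.* Let $\bar F=\frac{2N}J\sum_iF_{\varphi_B}(\mathbf z_i,y_i)$. Consider the event that $\bar F\ge u+7\gamma$ and there are at most $2J/M$ roots. By (2), (4) and Hoeffding's inequality, it has source probability at least $1-2\delta_J$. Under $T$, its probability is therefore at least $\varepsilon-2\delta_J$.

Given the target example and the output of $T$, the $J$ labels are independent. We have $2Nd/Q\le\gamma$. Thus (3), (4) and two more applications of Hoeffding's inequality show that, except with probability $2\delta_J$,

$$\bar F\le\frac1J\sum_iU(\tau_i)+\frac{n_B}{2J}+2\gamma\le u+3\gamma+\frac{n_B}{2J},$$

where $n_B$ counts the correct openings into $B$. On the intersection of the two events, $n_B\ge8\gamma J=J/(4M)$. □

*Proof of Theorem 2.* Membership follows from Theorem 8 with $c_{0/1}$ and $\alpha=1$. For hardness, use the decision setting. If $\Psi$ is true, then $\Delta^*=0$. If it is false, no opening has a correct claim. In that case let $B$ consist of the single root.

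For part i), equations (2)–(4) give, for every $T$,

$$\Delta(T)\ge\frac1{4NM}-\frac dQ\ge\frac1{8NM}.$$

This is at least $C^{-\delta}$ if we also choose $Q\ge(8NM)^{1/(2\delta)}$. For part ii), Lemma 12 gives $1-\Delta(T)\le4\delta_J\le 2^{-\sqrt J}$. □

*Proof of Theorem 3.* Use the evaluation setting, so that $\Delta^*=0$.

i) Let $\theta(\tau,\sigma)$ be the probability that $T_n$ outputs the state $\sigma$, given that its input has state $\tau$. Define

$$\mathrm{load}(\sigma,\beta):=\theta(\sigma,\sigma)+\sum_{\tau\ \beta\text{-child of }\sigma}\theta(\tau,\sigma),$$

with the first term omitted for roots. A child has half the mass of its parent, so the mean of $\varphi(\tau\to\sigma)$ under $T_n$ is $\mathbb E[\varphi\cdot\mathrm{load}]$. In particular, $\mathbb E\,\mathrm{load}\le1$. Let $\mathrm{def}:=\mathbb E(1-\mathrm{load})_+$.

Suppose that $\mathrm{def}\le1/(8M)$ for all large $n$. Put $w(\xi,a)=\frac12\sum_\tau\theta(\tau,\xi)$, summing over the children of $\xi$ with claim $a$. This is a sum of polynomially many acceptance probabilities, so small circuits approximate it. Inner states contribute at least $1-1/M-\mathrm{def}$ to $\mathbb E\,\mathrm{load}$. Hence

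$$\mathbb E_\xi\sum_aw(\xi,a)\le1+M\,\mathrm{def}\le2.$$

For $B=\{\xi:w(\xi,g(\xi))<1/4\}$, equation (4) gives

$$\mathrm{def}\ge\mathbb E[\varphi_B(1-\mathrm{load})]\ge\frac{|B|}{2M}-\frac{|B|}{8M},$$

so $|B|\le1/3$. Lemma 9 b) now contradicts the assumption of the theorem.

Thus $\mathrm{def}>1/(8M)$ for infinitely many $n$. For these $n$, approximate the load within $1/(16M)$ by a polynomial-size circuit, and let $\varphi$ indicate that the estimate is below one. Then $\mathbb E[\varphi(1-\mathrm{load})]\ge1/(16M)$. By (2) and (3), the source mean of $F_\varphi$ exceeds its mean under $T_n$ by at least

$$\frac1{32NM}-\frac dQ\ge\frac2Q.$$

Since $\sum_yF_\varphi(\mathbf z,y)\le Q$, the formula

$$h_n^s(\mathbf z)_y:=\frac{F_\varphi(\mathbf z,y)}Q+\frac1C\Big(1-\sum_{y'}\frac{F_\varphi(\mathbf z,y')}Q\Big)$$

defines a polynomial-size classifier with values in the simplex. Its second term lies in $[0,1/C]$. Its accuracy therefore drops by at least $2/Q^2-1/C=1/C$.

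ii) Suppose that $\Delta(T_n)\le1-\varepsilon$ for a constant $\varepsilon>0$ and all large $n$. Call an output *sparse* if it contains at most $2J/M$ roots. With $i$ uniform in $[J]$, define

$$w(\xi,a):=\tfrac12\sum_\tau\Pr[\text{the output is sparse and its }i\text{-th state is }\xi\mid\tau_i=\tau],$$

summing over the children of $\xi$ with claim $a$. Small circuits approximate $w$ by planting $\tau$ in a fresh target example.

Each such $\tau$ has mass $q^{-n}/(2M)$. So $Jq^{-n}w(\xi,a)/M$ is the expected number of openings into $\xi$ with claim $a$, counted only for sparse outputs. It follows that $\mathbb E_\xi\sum_aw(\xi,a)\le2$.

Let $B=\{\xi:w(\xi,g(\xi))<\varepsilon/8\}$. If $|B|\ge1/2$, Lemma 12 gives, for large $n$,

$$\mathbb E_\xi[\mathbf 1_B(\xi)\,w(\xi,g(\xi))]\ge(\varepsilon-4\delta_J)/4\ge\varepsilon/8,$$

contrary to the definition of $B$. Hence $|B|<1/2$, and Lemma 9 b) gives a contradiction. □

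### 2.3 Label shift on the latent space

We first turn a constraint on three objects into equality constraints between overlapping pairs. Indices $j$ are taken modulo three.

**Lemma 13** (after Giacomelli et al., 2016). *Given a circuit with three output strings, one can construct in polynomial time, for each $j$, a validity test on pairs of strings $(V_j,V_{j+1})$, a decoding of such pairs, and a sampler $\mathrm{Sim}_j$, such that:*

*a) $\mathrm{Sim}_j(o)$ produces a valid pair that decodes to $o$.*

*b) If all three pairs formed from $V_1,V_2,V_3$ are valid, their decodings form an output of the circuit.*

*c) For every output $(o^1,o^2,o^3)$, there is a random triple $(V_1,V_2,V_3)$ whose $j$-th pair has the law of $\mathrm{Sim}_j(o^j)$ for each $j$.*

*Proof.* Use NAND gates, and work over $\mathbb F_2$. The string $V_j$ contains a share $e^j$ of each wire $e$, a mask bit $\zeta^j$ for each gate, and an extra string $E_j$. For a gate with inputs $a,b$ and output $e$, consider the equation

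$$e^j=1+a^jb^j+a^{j+1}b^j+a^jb^{j+1}+\zeta^j+\zeta^{j+1}.\tag{5}$$

The $j$-th pair is valid if (5) holds at every gate and $E_{j+1}$ equals the $j$-th share of output $j+1$. It decodes to the sum of $E_j$ and shares $j$ and $j+1$ of output $j$.

Summing (5) over $j$ gives $\sum_je^j=1+(\sum_ja^j)(\sum_jb^j)$. Validity of all three pairs also forces $E_j$ to be share $j+2$ of output $j$. This proves b).

The sampler draws uniformly shares $j$ and $j+1$ of the input and, at each gate, the bits $\zeta^j,\zeta^{j+1},e^{j+1}$. It computes $e^j$ from (5), and sets $E_j$ and $E_{j+1}$ so that a) holds.

For c), take an input with the given output and split it into three uniform shares with that sum. Draw all masks uniformly, apply (5) for all $j$, and set each $E_j$ as validity requires. Any two input shares are uniform and independent. At each gate, $e^{j+1}$ contains the fresh mask $\zeta^{j+2}$, so $(\zeta^j,\zeta^{j+1},e^{j+1})$ is uniform given the past. The $j$-th pair therefore has the sampler's law. □

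**The source domain.** A triple of states $(\sigma,\tau,\tau')$ is *legal* if all three are the same inner state, or if $\tau$ and $\tau'$ are children of $\sigma$ with different last bits.

In a positive instance, $(\nu,\mu,\mu)$ has a coupling supported on legal triples. Draw $\sigma\sim\nu$. If it is false, repeat it three times. If it is true, append its two true children in random order.

Extend $U$ by $U=1/2$ on roots, so that $\mathbb E_\nu U=u+1/(2M)$. Consider tuples $\boldsymbol\sigma^1\sim\nu^{\otimes J}$ and $\boldsymbol\sigma^2,\boldsymbol\sigma^3\sim\mu^{\otimes J}$. Call a tuple *typical* if its average of $U$ is within $1/(8M)$ of its expectation. In this subsection, choose $J$ of polynomial size so that each tuple is atypical with probability at most $\varepsilon/3$.

Call a legal triple *revealing* if $\sigma$ is a root and $\tau$ or $\tau'$ has a correct claim. By Lemma 10, every legal triple satisfies

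$$U(\sigma)-\tfrac12\big(U(\tau)+U(\tau')\big)\le\tfrac12\mathbf 1[\text{revealing}].$$

Averaging over the coordinates gives:

$$\text{three typical, coordinatewise legal tuples have at least }J/(2M)\text{ revealing coordinates.}\tag{6}$$

Apply Lemma 13 to the circuit that reads three tuples, returns them if they are coordinatewise legal, and otherwise returns fixed legal tuples. Let $d$ now be the length of the strings $V_j$. Let $Q\ge d/\varepsilon^2$ be an odd power of two of polynomial size. Let $P_V$ be the polynomial over $\mathbb F_Q$ whose coefficients are the bits of $V$, and define a unit vector in $\mathbb R^{Q\times Q}$ by

$$\Phi(V)_{v,v'}:=Q^{-1/2}\,\mathbf 1[P_V(v)=v'].$$

For $V\neq V'$, we have $\langle\Phi(V),\Phi(V')\rangle\le d/Q\le\varepsilon$.

To sample class $j$, draw $\boldsymbol\sigma^j$ and then $(V_j,V_{j+1})\sim\mathrm{Sim}_j(\boldsymbol\sigma^j)$. The example has three blocks. Block $j$ is $\Phi(V_j)/\sqrt2$, block $j+1$ is $\Phi(V_{j+1})/\sqrt2$, and block $j+2$ is zero. This is a rational unit vector, and the block with the smallest coordinate sum identifies its class linearly.

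Call examples $\mathbf x_1,\mathbf x_2,\mathbf x_3$ from the three classes *consistent* if, in every block, the two nonzero entries coincide. Let $I_j$ be the inner product of the two vectors $\Phi$ that occur in block $j$, and let $\bar{\mathbf x}$ be the mean of the three examples. Then $\|\bar{\mathbf x}\|^2=(3+I_1+I_2+I_3)/9$, so for every $\mathbf z$,

$$\frac13\sum_j\|\mathbf x_j-\mathbf z\|^2=\|\mathbf z-\bar{\mathbf x}\|^2+\frac{6-I_1-I_2-I_3}9.\tag{7}$$

The last term is $1/3$ for a consistent triple and at least $(4-\varepsilon)/9$ otherwise.

**Lemma 14.** *In a positive instance, $\mathcal L^*\le\rho/3$.*

*Proof.* The legal coupling and Lemma 13 c) give a coupling of the three classes on consistent triples. Let $T^2=\mathrm{id}$. With probability $1-\rho$, let $G^1$ keep its input. Otherwise let it complete the input to a triple under this coupling and output $\bar{\mathbf x}$.

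Let $T^1$ sample the revealed class, or output a fresh $\bar{\mathbf x}$ on a blank. The two labeled latent laws agree. By (7), the reconstruction cost is $\rho/3$. □

**Lemma 15.** *Suppose $\mathcal L(G^1,T^1,T^2)\le4\rho/9-\varepsilon$. There is a measure $\pi$ on $(\mathbf z,\mathbf x_1,\mathbf x_2,\mathbf x_3)$ with the following two properties.*

*a) Its $(\mathbf x_j,\mathbf z)$ marginal is dominated by the law of $(X^s,T^2(G^1(X^s)))$ given $Y^s=j$.*

*b) It gives mass at least $\varepsilon$ to the event $\mathcal E$ that the examples are consistent, their three tuples are typical, and $\|\mathbf z-\bar{\mathbf x}\|^2\le1/9-\varepsilon/2$.*

*Proof.* Let $\Lambda_j$ and $\Lambda_j'$ be the laws of $T^2(G^1(X^s))$ and $T^2(T^1(X^t))$ in class $j$. Let $\Lambda_0$ be the law of the latter on a blank, so that $\Lambda_j'\ge\rho\Lambda_0$. Let $\Lambda$ be the largest measure below $\Lambda_1,\Lambda_2,\Lambda_3$ and $\rho\Lambda_0$. Its total mass $\|\Lambda\|$ satisfies

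$$0\le\rho-\|\Lambda\|\le\sum_j\mathrm{TV}(\Lambda_j,\Lambda'_j).$$

By data processing and $\alpha\ge4/3$, the penalty term of $\mathcal L$ is at least $\frac49(\rho-\|\Lambda\|)$.

Define $\pi$ by giving $\mathbf z$ the measure $\Lambda$ and drawing each $\mathbf x_j$ independently from the class-$j$ source, conditioned on reconstruction $\mathbf z$. Since $\Lambda\le\Lambda_j$, property a) holds. Consequently,

$$\varepsilon\le\frac{4\rho}9-\mathcal L\le\int\Big(\frac49-\frac13\sum_j\|\mathbf x_j-\mathbf z\|^2\Big)\,d\pi.$$

By (7), the integrand is at most $1/9$. It is at most $\varepsilon/2$ if the triple is inconsistent or if $\|\mathbf z-\bar{\mathbf x}\|^2>1/9-\varepsilon/2$. By a), the event that some tuple is atypical has mass at most $\varepsilon$. Hence $\varepsilon\le\varepsilon/2+(\pi(\mathcal E)+\varepsilon)/9$, which implies b). □

*Proof of Theorem 5.* By Lemma 13 b) and (6), there are at least $J/(2M)$ revealing coordinates on $\mathcal E$.

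i) Membership follows from Theorem 8. Use the decision setting. If $\Psi$ is true, Lemma 14 applies. If it is false, no legal triple is revealing, so $\mathcal E$ is empty. Lemma 15 then gives $\mathcal L^*\ge4\rho/9-\varepsilon$.

ii) Use the evaluation setting, where Lemma 14 applies. Suppose polynomial-size networks achieve $\mathcal L\le4\rho/9-\varepsilon$ for all large $n$. An example $\mathbf x_1$ contains $V_1$ and $V_2$. We show how to recover $V_3$ from its reconstruction $\mathbf z$ on $\mathcal E$.

The third block of $\bar{\mathbf x}$ is $\frac{\sqrt2}3\Phi(V_3)$. Each of its rows has one nonzero entry, whose square is $2/(9Q)$. In each row of the third block of $\mathbf z$, select a largest entry. A row in which the wrong position is selected contributes at least $1/(9Q)$ to $\|\mathbf z-\bar{\mathbf x}\|^2$. So on $\mathcal E$, the selected positions agree with $P_{V_3}$ in at least $4\varepsilon Q\ge4\sqrt{dQ}$ rows.

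By (R3), we can list all polynomials of degree at most $d$ with at least $4\varepsilon Q$ agreements. There are at most $1/\varepsilon$ of them. Indeed, $k$ such polynomials force $Q\ge4\varepsilon Qk-dk^2/2$ by inclusion-exclusion, and this fails for $k=\lceil1/\varepsilon\rceil$.

Given $\xi$, we now predict $g(\xi)$ as follows.

1. Choose $i\in[J]$ uniformly, and sample class one conditioned on $\sigma_i^1=\xi$.
2. Compute the reconstruction and choose a random candidate for $V_3$ from the list.
3. Decode $\boldsymbol\sigma^2$ and $\boldsymbol\sigma^3$, and output the claim of $\sigma^2_i$ or of $\sigma^3_i$ at random.

If any step is undefined, output zero.

First consider this experiment with an unconditioned example, and count a success when $\sigma_i^1$ is a root and the output is $g(\sigma_i^1)$. For every $(\mathbf x_1,\mathbf z)$ that occurs in $\mathcal E$, the success probability is at least $\frac1{2M}\cdot\varepsilon\cdot\frac12$. By Lemma 15, the overall success probability is at least $\varepsilon^2/(4M)$.

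For uniform $\xi$, our predictor is this experiment conditioned on $\sigma_i^1$ being a root, an event of probability $1/M$. It therefore succeeds with probability at least $\varepsilon^2/4$. Lemma 9 a) gives a contradiction. □

### 2.4 Label matching in polynomial space

*Proof of Theorem 8.* Composing both encoders with $T^2$ preserves the reconstruction cost and cannot increase total variation. We may therefore take $T^2=\mathrm{id}$.

For $c_{0/1}$, let $\mathcal Z=\mathcal X^s$. For the squared cost, project outputs onto the unit ball and round them toward zero to a grid $\mathcal Z$, fine enough that the cost rises by at most $\varepsilon$. In both cases $0\le c\le4$, and $\log|\mathcal Z|$ is polynomial.

We have $\mathcal L(K)=\max_F\mathcal L(K,F)$, where

$$\mathcal L(K,F)=\mathbb E\,\mathrm{cost}_F(X^s,K(X^s))+\mathbb E\,\mathrm{cost}_F(X^t,K(X^t))-\alpha.$$

The rounding in Algorithm 1 gives $\mathcal L(K_i)\le\mathcal L(K_i,F_i)+\varepsilon$. By (R4), the average regret at each $\mathbf x$ is at most $\varepsilon$. Using convexity and integrating over both domains, we obtain, for every kernel $K$,

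$$\mathcal L(\bar K)\le\frac1R\sum_i\mathcal L(K_i,F_i)+\varepsilon\le\frac1R\sum_i\mathcal L(K,F_i)+3\varepsilon\le\mathcal L(K)+3\varepsilon.$$

The probabilities of both domains can be computed exactly by enumerating seeds. Given access to $F_1,\dots,F_{i-1}$, one bit $F_i(\mathbf z,y)$ requires a fixed number of nested sums over strings of polynomial length. The exponents that occur are polynomially bounded, so polynomially many bits of precision suffice.

Each $F_i$ is a Boolean function defined by this deterministic computation, so rounding errors do not accumulate across rounds. The recursion has depth $R$ and uses polynomial space at each level.

Finally, summation approximates $\mathcal L(\bar K)$ within $\varepsilon$. Inverting approximate cumulative sums samples $\bar K(\cdot\mid\mathbf x)$ within total variation $\varepsilon$, from a seed of polynomial length. Both steps take polynomial space. The total error is $O(\varepsilon)$, and we rescale $\varepsilon$. □

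*Proof of Corollary 6.* Each output bit of the maps in Theorem 8 is a polynomial-space function of the instance, $\lceil1/\varepsilon\rceil$ in unary, the example and the seed. Under a), it has a polynomial-size circuit. Fixing the instance in these circuits gives d). With $c_{0/1}$, $\alpha=1$ and $T=T^2\circ T^1$, it also gives b).

Statement b) implies c). Theorem 3 ii) shows that c) implies a), and Theorem 5 ii) shows that d) implies a). □
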